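# Optimal VC-Dimension Based Generalization Bounds for Relational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a learner sees the substructure induced by $n$ random elements of a relational structure with $N$ elements, and estimates how often hypotheses hold in fragments of size $k$. Kuželka, Wang and Schockaert bounded the error of these estimates uniformly over a class of VC-dimension $d$. We determine the worst-case error up to absolute constants, simultaneously in $N$, $n$, $k$, $d$ and the confidence level. It has a Gaussian, a Poisson and a heavy-tailed regime, and it can be polynomially smaller than any bound that ignores $N$. We also prove a bound whose leading term is governed by the true variance of the estimates.

## 1 Introduction

Relational models are often trained on one part of a large structure, such as the subnetwork spanned by some users of a social network. When these users are drawn uniformly without replacement, the frequency of a formula among small fragments of the subnetwork is an unbiased estimate of its frequency in the whole network. A learner chooses formulas after seeing the data, so the estimates must be accurate for a whole hypothesis class at once.

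Kuželka, Wang and Schockaert [15] proved such a guarantee for classes of VC-dimension $d$. With $m=\lfloor n/k\rfloor$, their main theorem bounds the probability that some estimate errs by $\varepsilon$ or more by
$$
e^{-m\varepsilon^2/4}+\varepsilon\sqrt{8\pi m}\,(2em/d)^d\,e^{-m\varepsilon^2/8}.
$$
Standard tools remove the resulting logarithmic factor and improve the constant $1/8$. The bound then still treats the sample as $m$ independent fragments, however much of the structure has been seen.

In this paper we find the correct bound for every size of the global structure, and we prove a matching lower bound. The upper bound rests on a reduction to a product space, whose alphabet size is tuned so that a sharp hypercontractive inequality applies.

## 2 Preliminaries

Logarithms are natural, $[m]=\{1,\dots,m\}$ and $(m)_j=m(m-1)\cdots(m-j+1)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Norms are taken with respect to probability measures, which are uniform unless specified. We write $\|A\|_{2\to q}$ for the norm of an operator from $L_2$ to $L_q$.

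### 2.1 Relational Learning Setting

We use the setting of [15]. A *relational example* $\Upsilon$ consists of a finite set of constants and the ground atoms over them that are true. Its *fragment* $\Upsilon\langle S\rangle$ keeps the constants in $S$ and the atoms over them. A *hypothesis* $f$ is a $\{0,1\}$-valued function of examples with $k$ constants, such as the truth value of a closed formula. We let $Q_{\Upsilon,k}(f)$ be the average of $f(\Upsilon\langle S\rangle)$ over all size-$k$ sets $S$.

Fix $1\le k\le n<N$ and a *global example* $\aleph$ whose set of constants $V$ has size $N$. The training example is $\Upsilon=\aleph\langle C\rangle$, where $C$ is a uniformly random size-$n$ subset of $V$. The constants in $U=V\setminus C$ are *unseen*. For a hypothesis class $\mathcal H$ we study
$$
\Delta=\sup_{f\in\mathcal H}\,|Q_{\aleph,k}(f)-Q_{\Upsilon,k}(f)|.
$$
We abbreviate $f(\aleph\langle S\rangle)$ to $f(S)$, and write $Q_B(f)$ for its average over the size-$k$ subsets of $B\subseteq V$. There are finitely many such functions of $S$, so all suprema are attained. Throughout,
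$$
u=N-n,\qquad \beta=\frac kn,\qquad \lambda=\frac{nu}{k(N-k)},\qquad \rho=\beta^2\lambda=\frac kn\cdot\frac{N-n}{N-k}.
$$
We often use the relation $\beta\lambda=u/(N-k)\le1$.

### 2.2 VC-Dimension

The VC-dimension of a class of $\{0,1\}$-valued functions is the largest size of a set on which the class realizes every pattern. It does not increase when all the functions are precomposed with a fixed map. We always assume that $\mathcal H$ has VC-dimension at most $d$, where $d\ge1$ is an integer. We need two facts about any such class.

* **Packing** (Haussler [13]). For any probability measure $\mu$ and $0<\eta\le1$, a subset whose pairwise $L_1(\mu)$-distances exceed $\eta$ has at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$ elements.
* **Duality** (Assouad [5]). The dual class, consisting of the evaluation maps $f\mapsto f(z)$, has VC-dimension less than $2^{d+1}$.

### 2.3 Hypercontractivity

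Every function on $[L]^r$ has an orthogonal *Hoeffding decomposition* $F=\sum_{I\subseteq[r]}F_I$, where $F_I$ depends only on the coordinates in $I$ and has mean zero in each of them. We call $F$ *homogeneous of degree $j$* if only sets of size $j$ occur. For such $F$ and $q>2$,
$$
\|F\|_q\le\Lambda^{j/2}\|F\|_2 .
$$
Here $\Lambda=q-1$ if $L=2$. If $L\ge3$, then $\Lambda=\sinh(v-v/q)/\sinh(v/q)$ with $v=\log(L-1)$. These results are due to Bonami, to Latała and Oleszkiewicz, and to Wolff; see [18, Chapters 9 and 10] and [24]. Since $\sinh(v/q)\ge v/q$ and $\sinh(v)/v$ is increasing, in both cases
$$
\Lambda\le qL/\log L. \tag{1}
$$

## 3 Motivation

The variance of $Q_{\Upsilon,k}(f)$ is at most $\rho/4$ (see the appendix). When most of the structure is observed, this is far below the value $k/(4n)$ suggested by independent fragments. One might hope simply to replace $k/n$ by $\rho$ in the known bounds. The next two examples show that neither the statements nor their proofs survive this change.

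**Example 1.** Let $u=1$, and let the network contain exactly one smoker. With probability $1/N$ the smoker is unseen, and the estimate for $\exists X:\mathit{sm}(X)$ then errs by $k/N$. A sub-Gaussian bound with variance $\rho$ would allow an error of order only $\sqrt{k\log N}/N$. Such a bound is therefore false when $\log N\ll k\le N/2$.

**Example 2.** The method of [15] compares the sample with independent fragments, regardless of the hypothesis class. To obtain the variance $\rho$, we would compare the error with $\beta$ times a centered sum over about $\lambda$ fragments. For $k\le u\le N/k$ and $k\ge2$, that quantity is $O(u/N)$. But for the class of all hypotheses, $\Delta=1-\binom nk/\binom Nk$, which has order $ku/N$. So this comparison cannot hold with an absolute constant.

## 4 Summary of the Results

For $t\ge1$ define
$$
\psi(t)=\begin{cases}
\sqrt{\lambda t} & \text{if } \lambda\ge t \quad\text{(Gaussian regime)},\\[2pt]
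t/\log(et/\lambda) & \text{if } e^{-t}<\lambda<t\quad\text{(Poisson regime)},\\[2pt]
\sqrt{\lambda e^{t}} & \text{if } \lambda\le e^{-t}\quad\text{(heavy-tailed regime)},
\end{cases}
$$
and
$$
R(t)=\min\Big\{1,\ \frac{k(N-n)}n,\ \frac kn\,\psi(t)\Big\}.
$$
Our main result is that $R$ gives the worst-case error.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $1\le k\le n<N$, $0<\delta\le1/2$ and $t=\log(2^d/\delta)$. For every global example with $N$ constants and every class of VC-dimension at most $d$,*
$$
P[\Delta>c_1R(t)]\le\delta .
$$

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. For all parameters as in Theorem 1 with $t\ge14$, there are a global example with $N$ constants and a class of at most $2^d$ hypotheses such that*
$$
P[\Delta\ge c_2R(t)]>\delta .
$$
*Each hypothesis has the form "at least $h$ constants satisfy $p$" for a unary predicate $p$.*

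A class of size $2^d$ has VC-dimension at most $d$. So Theorem 1 can only be improved by a constant factor, and infinite classes of VC-dimension $d$ are no harder in the worst case than classes of size $2^d$.

**Corollary 3.** *For all $N,n,k,d$, the largest possible value of $\mathbb E\Delta$ is within absolute constant factors of $R(\log 2^{d+1})$.*

We always have $R(t)\le\sqrt{kt/n}$. Theorem 1 thus gives the rate of [15] without its logarithm even when $N$ is unknown. In the Gaussian regime it reads
$$
\Delta\lesssim\sqrt{\frac kn\cdot\frac{N-n}{N-k}\,\Big(d+\log\frac1\delta\Big)} .
$$
For an instance of the Poisson regime, take $N=k^2$ and $u=k$, so that $\lambda=1$. For $t\le k$ the worst-case error has order $N^{-1/2}\,t/\log(et)$, whereas independent fragments give $N^{-1/4}\sqrt t$.

Our value of $c_1$ is large. The last theorem supplies a precise leading constant.

**Theorem 4.** *Let $\sigma^2=\sup_{f\in\mathcal H}\operatorname{Var}Q_{\Upsilon,k}(f)$, which is at most $\rho/4$. For each $\alpha\in(0,1]$ there is a constant $c_\alpha$, depending only on $\alpha$, such that in the setting of Theorem 1, with probability at least $1-\delta$,*
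$$
\Delta\le(\sigma+\alpha\sqrt\rho)\sqrt{2\log(1/\delta)}+c_\alpha\big(\sqrt{\rho d}+\beta t\big).
$$

Note that $\beta t=\sqrt{\rho t}\sqrt{t/\lambda}$. In the range $d\ll\varepsilon^2/\rho\ll\lambda$ we therefore obtain
$$
P[\Delta\ge\varepsilon]\le\exp\Big(-(2-o(1))\,\frac nk\cdot\frac{N-k}{N-n}\,\varepsilon^2\Big).
$$
Asymptotically, this exponent is at least $16(N-k)/(N-n)$ times that of [15]. The constant $2$ cannot be increased for $k=1$, by the central limit theorem.

## 5 Related Work

The estimates $Q_{\Upsilon,k}(f)$ are finite-population U-statistics, whose variance was studied by Nandi and Sen [17]. The closest uniform bound is that of [15]. Combining its reduction to independent fragments with chaining and McDiarmid's inequality routinely gives
$$
\Delta\le O\big(\sqrt{kd/n}\big)+\sqrt{\log(1/\delta)/(2\lfloor n/k\rfloor)}
$$
with probability $1-\delta$. We regard this as known, and it covers Theorem 1 for $n\le N/2$. What Theorem 1 adds is the optimal joint dependence on all parameters for larger samples.

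For a single hypothesis, Ai, Kuželka and Wang proved Hoeffding and Bernstein inequalities [2], as well as bounds that depend on the population size [3]. Blanc [8] proved a convex-order comparison with independent fragments. Ai, Chen, Kuželka and Wang [1] recently replaced $\lfloor n/k\rfloor$ by $n/k$, and they list the absence of a finite-population correction as a limitation of their result. Lemma 6 below shows that, for small $\delta$, no single-hypothesis bound in terms of $N,n,k,\delta$ can have smaller order than the case $d=1$ of Theorem 1. Uniform bounds that reflect the population size are known in transductive learning [21, 25], which corresponds to $k=1$.

For independent data, Minsker and Yao [16] obtained a uniform bound with the sharp variance term, assuming that $t$ is at most a small multiple of $n/k^2$. For $n\le N/2$, the remainder $\beta t$ in Theorem 4 is negligible against $\sqrt{\rho t}$ throughout the larger range $t=o(n/k)$. Their complexity term is more precise and they have no slack $\alpha\sqrt\rho$, so neither result contains the other.

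Several of our tools have a long history. Symmetrization with a larger ghost sample appears in Devroye [10]. Hypercontractivity and chaining were combined for U-processes by Arcones and Giné [4] and Sherman [20], and again in [16]. Martingales for sampling without replacement were used by Serfling [19] and by Bardenet and Maillard [6].

## 6 Derivation of the Bounds

Section 6.1 expresses the error through an operator $A$ between two spaces that do not depend on the global example. Section 6.2 bounds $A$ and its adjoint. Section 6.3 converts these estimates into moment bounds for $\Delta$, and Section 6.4 chooses the parameters to prove Theorem 1. Theorem 2 and Corollary 3 are proved in Section 6.5, and Theorem 4 in Section 6.6.

### 6.1 Extracting Independent Coordinates

The idea is to hide unseen constants at independent positions in an array of seen ones. Put
$$
r=\min(n,u),\qquad s=\min(k,u)\le r,\qquad \theta=\max(k,u)/N .
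$$
Call a pair of integers $b\ge1$, $M\ge2$ *admissible* if
$$
sb\le k,\qquad r(bM-1)+k-sb\le n,\qquad M\theta\le2 .
$$
Fix such a pair. Consider an array with $r$ rows, each consisting of $b$ cells of $M$ positions, together with $k-sb$ spare positions.

* A *layout* $\omega$ is an injective map from all these positions to $V$.
* A *marking* $x=(x_1,\dots,x_r)$ marks one position $x_i=(a_i,m_i)\in[b]\times[M]$ in each row.
* A *selector* $z=(T,y)$ consists of a set $T$ of $s$ rows and a choice $y\in[M]^{T\times[b]}$ of one position in each of their cells.

Let $S_\omega(z)$ be the image under $\omega$ of the selected and the spare positions. It has exactly $k$ elements.

Let $H$ be distributed as $|S\cap U|$ for a uniformly random size-$k$ set $S\subseteq V$. Its law does not depend on $U$, and $H\le s$. Given $x$, draw a selector in three steps:

1. Choose $T$ uniformly.
2. Draw $H$, and choose a uniformly random $J\subseteq T$ of size $H$.
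3. Choose $y$ uniformly subject to $\{i\in T:y_{i,a_i}=m_i\}=J$.

Let $p_1(x,\cdot)$ be the density of this selector with respect to the uniform distribution. Let $p_0(x,\cdot)$ be the density obtained when $H$ is replaced by $0$. For a function $g$ of selectors, define
$$
Ag(x)=\mathbb E_z\big[(p_1(x,z)-p_0(x,z))\,g(z)\big].
$$

**Lemma 1.** *For $q\ge1$, with $\omega$ and $x$ independent and uniform,*
$$
\mathbb E\Delta^q\le\mathbb E_\omega\mathbb E_x\sup_{f\in\mathcal H}|A(f\circ S_\omega)(x)|^q .
$$

*Proof.* Draw $C$ and $x$ independently. Then draw $\omega$ uniformly among the layouts that send the marked positions into $U$ and all other positions into $C$. Such layouts exist, by admissibility and because $r\le u$. Given $x$, the law of $\omega$ is invariant under permutations of $V$. Hence $\omega$ is uniform and independent of $x$.

Fix $C$, $x$ and a selector $z$ that selects exactly $j$ marked positions. Then $S_\omega(z)$ is uniform among the size-$k$ sets with exactly $j$ unseen elements. So, given $C$, the set $S_\omega(z)$ is a uniform size-$k$ subset of $V$ if $z$ is drawn from $p_1$, and of $C$ if $z$ is drawn from $p_0$. Therefore
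$$
Q_V(f)-Q_C(f)=\mathbb E\big[A(f\circ S_\omega)(x)\,\big|\,C\big],
$$
and Jensen's inequality gives the claim. ∎

### 6.2 Bounding the Operator

**Lemma 2.** *Let $(b,M)$ be admissible and $q>2$.*

*(a) If $\gamma:=6\sqrt{qs/(rM\log(bM))}\le1/2$, then $\|A\|_{2\to q}\le M\theta\gamma$.*

*(b) If $M=2$, $s=r$ and $b\ge36q$, then $\|A^*\|_{2\to q}\le6\theta\sqrt{q/b}$.*

*Proof.* Put $\xi_i=M\,\mathbf 1[y_{i,a_i}=m_i]-1$ and $\xi_I=\prod_{i\in I}\xi_i$. Given $T$ and $J$, the density of $y$ is
$$
\prod_{i\in T}\Big(1+\frac{M\,\mathbf 1[i\in J]-1}{M-1}\,\xi_i\Big).
$$
A fixed set of $l$ rows of $T$ lies in $J$ with probability
$$
\pi_l=\frac{\mathbb E(H)_l}{(s)_l}=\frac{(k)_l(u)_l}{(N)_l(s)_l}=\frac{(\max(k,u))_l}{(N)_l}\le\theta^l .
$$
Expand the product, average over $J$, and subtract the same expansion for $J=\emptyset$. This gives $A=\sum_{j=1}^s\kappa_jA_j$, where
$$
A_jg(x)=\sum_{|I|=j}\mathbb E_z\big[\mathbf 1[I\subseteq T]\,\xi_I\,g(z)\big],\qquad
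\kappa_j=\frac1{(M-1)^j}\sum_{l=1}^j\binom jl(-1)^{j-l}M^l\pi_l .
$$
Since $M\theta\le2$, convexity of $v\mapsto(1+v)^j-1$ yields
$$
|\kappa_j|\le\frac{(1+M\theta)^j-1}{(M-1)^j}\le\frac{M\theta}2\Big(\frac6M\Big)^j. \tag{2}
$$

Next we bound $A_j$ on $L_2$. For each $T$, let $g(T,\cdot)=\sum_{E\subseteq T\times[b]}g_{T,E}$ be the Hoeffding decomposition in $y$. The kernel $M\mathbf 1[y=m]-1$ projects functions on $[M]$ onto those of mean zero. Hence, for $I\subseteq T$,
$$
\mathbb E_y[\xi_I\,g(T,y)]=g_{T,E}\big((m_i)_{i\in I}\big),\qquad E=E(I,a)=\{(i,a_i):i\in I\}.
$$
The summand of $A_jg$ indexed by $I$ thus depends only on $(x_i)_{i\in I}$, and has mean zero in each of these coordinates. So the summands are orthogonal, and $A_jg$ is homogeneous of degree $j$ on $([b]\times[M])^r$. By Cauchy–Schwarz in $T$ and the bound $P[I\subseteq T]\le(s/r)^j$,
$$
\|A_jg\|_2^2\le\Big(\frac sr\Big)^j\,\mathbb E_T\sum_{I\subseteq T,\,|I|=j}b^{-j}\sum_{a\in[b]^I}\|g_{T,E(I,a)}\|_2^2\le\Big(\frac s{rb}\Big)^j\|g\|_2^2. \tag{3}
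$$
The last step holds because distinct pairs $(I,a)$ give distinct sets $E$.

For (a), combine (2), (3) and (1) with $L=bM$. We get $\|A\|_{2\to q}\le\frac{M\theta}2\sum_{j\ge1}\gamma^j\le M\theta\gamma$.

For (b), we have $T=[r]$, so the selectors form the cube $[2]^{rb}$. For fixed $x$, the function $\xi_I$ is homogeneous of degree $|I|$ on this cube. Hence every function in the range of $A_j^*$ is homogeneous of degree $j$. By (3) and hypercontractivity with $L=2$, we have $\|A_j^*\|_{2\to q}\le(q/b)^{j/2}$. Now (2) gives
$$
\|A^*\|_{2\to q}\le\theta\sum_{j\ge1}\big(3\sqrt{q/b}\big)^j\le6\theta\sqrt{q/b}. \qquad∎
$$

### 6.3 From Operator Norms to Moments

The next lemma is a standard chaining argument.

**Lemma 3.** *Let $\mathcal G$ be a class of VC-dimension at most $d$ on a finite probability space, with $\|g\|_2\le\tau\le1$ for all $g\in\mathcal G$. For every bounded linear operator $B:L_2\to L_q$ with $q\ge4d$,*
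$$
\Big\|\sup_{g\in\mathcal G}|Bg|\Big\|_q\le12\sqrt\tau\,\|B\|_{2\to q}.
$$

*Proof.* We may assume $\tau>0$. Let $\mathcal G_0=\{0\}$. For $i\ge1$, let $\mathcal G_i\subseteq\mathcal G$ be maximal with pairwise $L_2$-distances exceeding $\tau2^{-i}$. Squared $L_2$-distances are $L_1$-distances here, so the packing bound gives $|\mathcal G_i|^{1/q}\le(30\cdot4^i/\tau^2)^{1/4}$.

Link each element of $\mathcal G_i$ to an element of $\mathcal G_{i-1}$ within distance $\tau2^{1-i}$. Up to a null function, every $g\in\mathcal G$ is a finite sum of differences along links, with at most one from each level. The $L_q$-norm of a maximum of $m$ variables is at most $m^{1/q}$ times the largest of their norms. The left-hand side is therefore at most
$$
\|B\|_{2\to q}\sum_{i\ge1}(30\cdot4^i/\tau^2)^{1/4}\,\tau2^{1-i}\le12\sqrt\tau\,\|B\|_{2\to q}. \qquad∎
$$

We apply this once to the hypotheses and once to their dual class.

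**Lemma 4.** *For every admissible pair:*

*(a) $\|\Delta\|_q\le12\|A\|_{2\to q}$ for all $q\ge4d$;*

*(b) $\|\Delta\|_2\le12\|A^*\|_{2\to q}$ for $q=2^{d+3}$.*

*Proof.* For each layout, $\mathcal G=\{f\circ S_\omega:f\in\mathcal H\}$ has VC-dimension at most $d$. Part (a) follows from Lemmas 1 and 3.

For (b), fix $\omega$. For each $x$, choose $g_x\in\mathcal G$ maximizing $|Ag(x)|$. Choose $\varphi$ with $\|\varphi\|_2=1$ and
$$
\big\|\sup_g|Ag|\big\|_2=\mathbb E_x[\varphi(x)\,Ag_x(x)].
$$
For a selector $z$ put $e_z(x)=g_x(z)$. Exchanging the two expectations gives
$$
\mathbb E_x[\varphi(x)\,Ag_x(x)]=\mathbb E_z\big[A^*(\varphi e_z)(z)\big]\le\Big\|\sup_{z'}|A^*(\varphi e_{z'})|\Big\|_q .
$$
By duality, the class $\{e_{z'}\}$ has VC-dimension at most $2^{d+1}=q/4$. Give the markings the probability measure with density $\varphi^2$. On the corresponding $L_2$ space, the operator $e\mapsto A^*(\varphi e)$ has norm at most $\|A^*\|_{2\to q}$. Lemma 3 bounds the last display by $12\|A^*\|_{2\to q}$, and Lemma 1 with exponent $2$ finishes the proof. ∎

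### 6.4 From Moments to Tail Bounds

Since $r/2\le nu/N\le r$, we have
$$
\lambda\ge\frac r{2k}\quad\text{always},\qquad \lambda\le\frac{2r}k\quad\text{if }k\le N/2. \tag{4}
$$

We first record an estimate that is also needed for Theorem 4. Suppose that $q\ge4d$ and $\lambda\ge256q$. Then $k\le n/\lambda\le N/2$, so $r\ge k\lambda/2\ge k$. Hence $s=k$ and $\theta=u/N\le\beta\lambda$. The pair $(b,M)=(1,2)$ is admissible and has $\gamma\le8\sqrt{q/\lambda}\le1/2$. Lemmas 2(a) and 4(a) give
$$
\|A\|_{2\to q}\le16\sqrt{\rho q},\qquad\|\Delta\|_q\le192\sqrt{\rho q}. \tag{5}
$$

*Proof of Theorem 1.* A random size-$k$ set meets $U$ with probability at most $ku/N$, so $\Delta\le\min(1,\beta u)$ always. It remains to show that $\Delta\lesssim\beta\psi$ with probability at least $1-\delta$, where $\psi=\psi(t)$.

Put $K=2000$ and $q=6t\ge4d$. By Markov's inequality, $P[\Delta>e\|\Delta\|_q]\le e^{-q}\le\delta$.

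**Case 1: $\lambda\ge Kt$.** By (5), $\|\Delta\|_q\lesssim\sqrt{\rho t}=\beta\psi$.

**Case 2: $\lambda\le e^{-t}/K$.** By (4), $r<k\le n$. Thus $r=s=u$ and $\theta=k/N\le\beta$. Take
$$
M=2,\qquad b=\lfloor\min(k,N-k)/u\rfloor .
$$
This pair is admissible, because $ub\le k$ and $u(2b-1)+k-ub=ub+k-u\le n$. From $u/k\le2\lambda$ and $u/(N-k)\le\lambda$ we get $b\ge1/(4\lambda)\ge36\cdot2^{d+3}$. Lemmas 2(b) and 4(b) give $\|\Delta\|_2\lesssim\beta\sqrt{2^d\lambda}$. By Markov's inequality for $\Delta^2$, with probability at least $1-\delta$,
$$
\Delta\lesssim\beta\sqrt{2^d\lambda/\delta}=\beta\psi .
$$

**Case 3: $e^{-t}/K<\lambda<Kt$.** Put $\phi=4\sqrt K\,\psi$. We claim that
$$
\phi\ge4\max(1,\lambda),\qquad\phi\log(\phi/\lambda)\ge t. \tag{6}
$$

* If $\lambda\le e^{-t}$, this follows from $\psi\ge K^{-1/2}$ and $\log(1/\lambda)\ge t$.
* If $\lambda\ge t$, it follows from $\psi\ge\max(t,\lambda/\sqrt K)$.
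* Otherwise put $v=t/\lambda>1$. Then $\log(ev)\le\min(2t,v,2\sqrt v)$, so $\psi\ge\max(1/2,\lambda,\lambda\sqrt v/2)$. This gives the first inequality. It also gives $\phi/\lambda\ge\sqrt{ev}$, whence $\phi\log(\phi/\lambda)\ge2\psi\log(ev)=2t$.

If $\beta\phi>1/(3K)$, then $\Delta\le1\lesssim\beta\psi$ and we are done. Otherwise (6) shows that $\beta$ and $\beta\lambda=u/(N-k)$ are both below $1/2$. So $r=u$, and (4) gives $k/u\ge1/(2\lambda)$. Take
$$
b=\lfloor k/s\rfloor,\qquad M=\lceil K\phi s/u\rceil .
$$
As $s/u=\min(1,k/u)$, (6) implies $\phi s/u\ge2$. Hence $2\le M\le2K\phi s/u$. Using $s\theta=ku/N$, we find
$$
M\theta\le2K\beta\phi\le1,\qquad rbM+k\le3K\phi k\le n,
$$
so the pair is admissible. Moreover, $bM\ge K\phi k/(2u)\ge\phi/\lambda$. By (6),
$$
rM\log(bM)\ge Ks\,\phi\log(\phi/\lambda)\ge Kst\ge144\,qs .
$$
Thus $\gamma\le1/2$, and Lemmas 2(a) and 4(a) give $\|\Delta\|_q\le6M\theta\le12K\beta\phi\lesssim\beta\psi$. ∎

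### 6.5 Constructing Hard Examples

For $D\subseteq V$, let $f_{D,h}(S)=\mathbf 1[\,|S\cap D|\ge h\,]$ and $Z_{D,h}=Q_C(f_{D,h})-Q_V(f_{D,h})$. We first show that some threshold detects any fluctuation in the number of unseen elements of $D$.

**Lemma 5.** *Let $|D|=a$, $X=|D\cap U|$ and $\zeta^2=2\min(a,n)\beta(N-k)/N$. Suppose that $x_1<x_2$, and that $P[X\le x_1]$ and $P[X\ge x_2]$ are both at least $\pi>0$. Then for some $h$, with probability at least $\pi$,*
$$
|Z_{D,h}|\gtrsim\min\Big\{1,\ \frac{\beta(x_2-x_1)}{1+\zeta}\Big\}.
$$

*Proof.* Rounding outwards, we may assume that $x_1$ and $x_2$ are integers in the support of $X$. Put $w=x_2-x_1$. We have $Q_C(f_{D,h})=G_h(a-X)$, where $G_h(y)$ is the probability that a random size-$k$ subset of $[n]$ contains at least $h$ elements of $[y]$. Conditioning on whether the subset contains $y+1$ gives
$$
G_h(y+1)-G_h(y)=\beta\,P[B_y=h-1],
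$$
where $B_y$ counts the elements of $[y]$ in a random size-$(k-1)$ subset of $[n-1]$.

Put $p=(k-1)/(n-1)\le\beta$, with $p=0$ if $n=1$. Then $1-p\le2(N-k)/N$. For the $w$ integers $y$ with $a-x_2\le y<a-x_1$, the variable $B_y$ has mean $yp$ and variance at most $yp(1-p)\le\zeta^2$. By Chebyshev's inequality, a single interval containing at most $\beta w+4\zeta+1$ integers carries mass at least $3/4$ under each of these laws. Summing over $y$ and averaging over $h-1$ in this interval, we find an $h$ with
$$
G_h(a-x_1)-G_h(a-x_2)\ge\frac{3\beta w}{4(\beta w+4\zeta+1)} .
$$
Since $G_h$ is monotone, $|Z_{D,h}|$ is at least half of this quantity throughout one of the events $\{X\le x_1\}$ and $\{X\ge x_2\}$. ∎

**Lemma 6.** *For every $t\ge14$ there are $D$ and $h$ such that $|Z_{D,h}|\gtrsim R(t)$ with probability at least $2e^{-t}$.*

*Proof.* **Case 1: $t\le\lambda$ or $u\ge N/8$.** Take $a=\lfloor N/2\rfloor$. Both $nu$ and $k(N-k)$ are at least $N/2$, so
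$$
v:=\operatorname{Var}X=\frac{nu\,a(N-a)}{N^2(N-1)}\ge\frac{nu}{4N}\ge\frac{\max(1,\lambda)}8 .
$$
A hypergeometric variable is distributed as a sum of independent Bernoulli variables [22]. Split the summands of $X$ into $g=\lceil\min(t,v)/12\rceil$ groups, each of variance at least $\max(1/8,v/(2g))$. This is trivial for $g=1$. Otherwise $g\le v$, and a greedy split works because each summand has variance at most $1/4$.

Let $Y$ be the centered sum of a group, with variance $v'$. Then $\mathbb EY^4\le3v'^2+v'\le11v'^2$, so Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{v'/11}$. The positive and negative parts of $Y$ each have mean $\mathbb E|Y|/2$. By the Paley–Zygmund inequality, $P[\pm Y\ge\sqrt{v'}/14]\ge1/176$ for either sign. By independence of the groups,
$$
P\big[\pm(X-\mathbb EX)\ge\sqrt{gv/2}\,/14\big]\ge176^{-g}\ge e^{-t/2-6}\ge2e^{-t}.
$$
Also $1+\zeta\lesssim\sqrt{k(N-k)/N}$. Lemma 5 therefore gives a deviation $\gtrsim\min\{1,\beta\sqrt{\lambda\min(t,\lambda)}\}$. If $t\le\lambda$, this is at least $R(t)$. Otherwise it equals $\beta\lambda\ge u/N\ge1/8$.

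**Case 2: $t>\lambda$ and $u<N/8$.** Let $w$ be an integer with $1\le w\le\min(u,1/\beta,t/5)$. Put
$$
\mu=8we^{-t/w}\le w/8,\qquad a=w-1+\lceil\mu N/u\rceil\le N/4 .
$$
Then $\mathbb EX=au/N\le w/4$, so $P[X\le w/2]\ge1/2$.

To bound $P[X\ge w]$, list $U$ in random order and form $w$ disjoint groups of $\lfloor u/w\rfloor$ entries. In each group in turn, reveal entries until an element of $D$ appears or the group is exhausted. Before any step, at most $w-1$ elements of $D$ have been revealed, so the next entry lies in $D$ with conditional probability at least $\mu/u$. Each group thus succeeds with conditional probability at least
$$
1-e^{-\mu/(2w)}\ge\mu/(4w)=2e^{-t/w}.
$$
Hence $P[X\ge w]\ge2e^{-t}$. Since $\zeta^2\le2\beta w+2\mu/\lambda\le2+2\mu/\lambda$, Lemma 5 gives a deviation
$$
\gtrsim\beta w\min\Big\{1,\sqrt{\lambda e^{t/w}/w}\Big\}.
$$
If $\psi(t)<5$, take $w=1$. The expression is then at least $\beta\psi(t)/5$. Otherwise we are in the Poisson regime, where $\psi(t)\le t$, and we take $w=\lfloor\min(u,1/\beta,\psi(t)/5)\rfloor$. Then $\lambda e^{t/w}\ge et\ge w$, so the expression equals $\beta w\ge R(t)/10$. ∎

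*Proof of Theorem 2.* Take $D$ and $h$ from Lemma 6, and let $c_2$ be its implicit constant. Let $D_1,\dots,D_{2^d}$ be independent uniformly random sets of size $|D|$. For each fixed $C$, the events $|Z_{D_i,h}|\ge c_2R(t)$ are independent. By symmetry, each has probability at least $2e^{-t}$. So at least one occurs with probability at least
$$
1-\exp(-2^{d+1}e^{-t})=1-e^{-2\delta}>\delta .
$$
By averaging, some fixed choice of the sets achieves this probability over the draw of $C$. Let $\aleph$ have one unary predicate for each $D_i$, and take the hypotheses $f_{D_i,h}$. ∎

*Proof of Corollary 3.* The derivative of $\log\psi$ is $1/2$ in the heavy-tailed regime and lies in $[0,1/t]$ in the other two. The only possible discontinuity is a drop, by a factor of at most $2$, at $t=\log(1/\lambda)$. Hence, for $y\ge0$,
$$
R(t)/2\le R(t+y)\le(1+y)e^{y/2}R(t).
$$
Put $t_0=\log2^{d+1}$. Theorem 1 gives $P[\Delta>c_1(1+y)e^{y/2}R(t_0)]\le e^{-y}$, which integrates to $\mathbb E\Delta\lesssim R(t_0)$. Theorem 2 with $\delta=e^{-14}$ gives the lower bound. ∎

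### 6.6 Sharpening the Leading Term

We approximate $\mathcal H$ by a finite net and control the remainders with Lemma 3. For the net itself we use the following lemma, which is proved in the appendix.

**Lemma 7.** *We have $\sigma^2\le\rho/4$. For every $\alpha\in(0,1]$ there is a constant $K_\alpha$ such that, whenever $x\ge1$, $\lambda\ge K_\alpha x$ and $f\in\mathcal H$,*
$$
P\big[|Q_C(f)-Q_V(f)|>(\sigma+\alpha\sqrt\rho)\sqrt{2x}\big]\le6e^{-x}.
$$

*Proof of Theorem 4.* We will choose $\eta\in(0,1)$ small and then $K'$ large, both depending only on $\alpha$. If $\lambda<K't$, then $\psi(t)\le\sqrt{K'}\,t$ and Theorem 1 suffices. So assume $\lambda\ge K't$. Put $\ell=\log(60/\eta)$ and $q=6\ell t$. For large $K'$ we have $\lambda\ge256q$, so (5) applies.

Let $\mathcal N\subseteq\mathcal H$ be an $\eta$-net for the distance $Q_V(|f-f'|)$, with $|\mathcal N|\le(30/\eta)^d$. For $f$ within distance $\eta$ of $f_0\in\mathcal N$, write
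$$
f-f_0=f(1-f_0)-(1-f)f_0 .
$$
For fixed $f_0$, each of the two terms ranges over a $\{0,1\}$-valued class $\mathcal G$ of VC-dimension at most $d$, with $Q_V(g)\le\eta$ for all $g\in\mathcal G$. Let $\Delta_{\mathcal G}$ be the uniform error of such a class.

Use the pair $(b,M)=(1,2)$, and set $\tau_\omega^2=\sup_{g\in\mathcal G}\mathbb E_z\,g(S_\omega(z))$. The quantity $\mathbb E_z\,g(S_\omega(z))$ is the average of $Q_B(g)$ over the $2^r$ sets $B$ that take one constant from each row. For uniform $\omega$, each such $B$ is a uniform size-$r$ subset of $V$. Replacing the sample size $n$ by $r$ leaves $\lambda$ unchanged, and $\rho\le1/\lambda$ holds for every sample size. So (5) and the triangle inequality give, for large $K'$,
$$
\|\tau_\omega^2\|_q\le\eta+192\sqrt{q/\lambda}\le2\eta .
$$
Lemmas 1 and 3, together with (5), now yield
$$
\|\Delta_{\mathcal G}\|_q\le192\sqrt{\rho q}\,\big\|\sqrt{\tau_\omega}\big\|_q\le192(2\eta)^{1/4}\sqrt{6\ell\rho t}.
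$$
Choose $\eta$ so that the right-hand side is at most $\alpha\sqrt{\rho t}/(4e)$. By Markov's inequality, all $2|\mathcal N|$ classes satisfy $\Delta_{\mathcal G}\le\alpha\sqrt{\rho t}/4$, except with probability at most $2|\mathcal N|e^{-q}\le\delta/2$.

Finally, apply Lemma 7 with $\alpha/2$ to each element of $\mathcal N$, taking
$$
x=\log(12|\mathcal N|/\delta)\le\log(1/\delta)+2\ell d .
$$
Its assumption holds for large $K'$. With probability at least $1-\delta$ we then have
$$
\Delta\le\Big(\sigma+\frac\alpha2\sqrt\rho\Big)\sqrt{2x}+\frac\alpha2\sqrt{\rho t}.
$$
The theorem follows from $\sigma\le\sqrt\rho/2$ and subadditivity of the square root. ∎

## 7 Concluding Remarks

We have determined, up to absolute constants, how accurately the fragment probabilities of a VC class can be estimated from a random induced substructure by their empirical values. Apart from two trivial caps, the answer is $k/n$ times a function of just two quantities, $\lambda$ and $\log(2^d/\delta)$.

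Two questions remain open. Our constants $c_1$ and $c_\alpha$ are large, so earlier bounds can be numerically better for moderate sample sizes, and a version with small explicit constants would be useful. It would also be interesting to find the optimal rate in the realizable case, where only hypotheses that hold in every training fragment are considered.

## A Omitted Proofs

The proof of Lemma 7 uses two further known results.

* **The Johnson scheme** [9, 11]. Functions on the size-$k$ subsets of an $m$-element set decompose orthogonally into levels $i=0,\dots,\min(k,m-k)$. Level $i$ is spanned by the products
$$
F(S)=\prod_{l=1}^i\big(\mathbf 1[v_l\in S]-\mathbf 1[v_l'\in S]\big),
$$
where the $2i$ elements are distinct. Every linear operator that commutes with permutations acts on each level as a scalar.
* **Freedman's inequality** ([12]; see also [23, Theorem 1.1]). Consider a martingale with increments at most $B$ in absolute value. The probability that at some time it is more than $\sqrt{2vx}+Bx$ from its starting point, while its accumulated conditional variance is at most $v$, is at most $2e^{-x}$.

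*Proof of Lemma 7.* Let $W_i(B)$ be the squared norm of level $i$ of $f$ restricted to the size-$k$ subsets of $B$. For any $[0,1]$-valued function, $\sum_{i\ge1}W_i(B)\le1/4$.

**The variance.** We recall the classical computation (cf. [7, 17]). Each product $F$ is a homogeneous multilinear polynomial of degree $i$, both in the indicators and in their complements. Averaging it over the size-$k$ subsets of $C$ therefore gives $\frac{(k)_i}{(n)_i}F(C)$. Averaging $F(C)$ over $C\supseteq S$ gives $\frac{(u)_i}{(N-k)_i}F(S)$. These two averaging operators are adjoint, so
$$
\operatorname{Var}Q_C(f)=\sum_{i\ge1}\frac{(k)_i(u)_i}{(n)_i(N-k)_i}\,W_i(V). \tag{7}
$$
The first coefficient is $\rho$ and the others lie in $[0,\rho]$. Hence $\rho W_1(V)\le\sigma^2\le\rho/4$.

**A martingale.** Delete uniformly random constants one at a time, obtaining $V=C_N\supset\dots\supset C_n=C$. As usual for U-statistics [14], $Q_{C_m}(f)$ is a martingale as $m$ decreases. Its increments are at most $k/m\le\beta$ in absolute value. By (7), applied with population size $m$ and sample size $m-1$, the step from $C_m$ has conditional variance $\frac{k}{(m-1)(m-k)}W_1(C_m)$. Furthermore,
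$$
\sum_{m=n+1}^N\frac k{(m-1)(m-k)}\le\frac k{1-\beta}\Big(\frac1n-\frac1N\Big)\le\frac\rho{1-\beta}. \tag{8}
$$

Put $\varepsilon=\alpha^2/28$. Since $\beta x\le x/\lambda\le1/K_\alpha$, we can choose $K_\alpha\ge2/\alpha^2$ so large that $\sqrt{2\beta x}+2\beta x\le\varepsilon^2$. In particular $2\beta\le\varepsilon^2$.

The same martingale can be formed for any $[0,1]$-valued function of sets of size $k$ or $2k$. By the computation above, its increments are at most $2\beta$ and its total conditional variance is at most $\beta$. By Freedman's inequality, it stays within $\varepsilon^2$ of its starting point, except with probability $2e^{-x}$.

**Stability of $W_1$.** Let $S$ be a uniform size-$k$ subset of $C_m$. Form $S'$ by keeping each element of $S$ independently with probability $\varepsilon$, and refilling to size $k$ uniformly from $C_m\setminus S$. Evaluating at a set $S$ that contains every $v_l$ and no $v_l'$ shows that this transition has eigenvalue
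$$
\chi_i=\mathbb E\prod_{l=1}^i\big(\mathbf 1[v_l\in S']-\mathbf 1[v_l'\in S']\big)
$$
on level $i$. Given the kept elements, any $j$ specified elements of $C_m\setminus S$ are all added with probability at most $(k/(m-k))^j\le\varepsilon^{2j}$. Thus $|\chi_1-\varepsilon|\le\varepsilon^2$, and $|\chi_i|\le(\varepsilon+\varepsilon^2)^i\le4\varepsilon^2$ for $i\ge2$. It follows that
$$
\big|\mathbb E[f(S)f(S')]-Q_{C_m}(f)^2-\varepsilon W_1(C_m)\big|\le\varepsilon^2. \tag{9}
$$

The law of $|S\cap S'|$ does not depend on $m$, and the pair $(S,S')$ is uniform given this size. So $\mathbb E[f(S)f(S')]$ is the average, over the size-$2k$ subsets of $C_m$, of one fixed $[0,1]$-valued function. Except with probability $4e^{-x}$, both this average and $Q_{C_m}(f)$ stay within $\varepsilon^2$ of their starting points for all $m$. Comparing (9) at $m$ and at $N$ then gives $W_1(C_m)\le W_1(V)+5\varepsilon$ for all $m$.

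**Conclusion.** On that event, (8) bounds the total conditional variance of $Q_{C_m}(f)$ by
$$
\frac{\rho\,(W_1(V)+5\varepsilon)}{1-\beta}\le\sigma^2+7\varepsilon\rho=\sigma^2+\frac{\alpha^2\rho}4 .
$$
One more application of Freedman's inequality shows that, except with total probability $6e^{-x}$,
$$
|Q_C(f)-Q_V(f)|\le\Big(\sigma+\frac\alpha2\sqrt\rho\Big)\sqrt{2x}+\beta x .
$$
Finally, $\beta x=\sqrt{\rho x}\sqrt{x/\lambda}\le\frac\alpha2\sqrt{2\rho x}$ by the choice of $K_\alpha$. ∎
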